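# SIGN CHANGES AND SLOW POINTS OF MULTIVARIATE KERNEL DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**CHANGEMENTS DE SIGNE ET POINTS LENTS DES ESTIMATEURS À NOYAU DE DENSITÉS MULTIVARIÉES**

ABSTRACT. – Let $f_n$ be the kernel estimator, based on an i.i.d. sample, of a bounded density on $\mathbf R^d$ which is continuous and positive on an open set $D$. The kernel is of VC type and is $O(|x|^{-d/2-\kappa})$ for some $\kappa>0$. The bandwidths $a_n$ decrease, and $a_n^d$ is regularly varying of index $-\gamma$, $0<\gamma<1$. We ask whether, almost surely, $f_n(t)-Ef_n(t)$ changes sign infinitely often at *every* $t\in D$. This holds for all such kernels if and only if $\gamma\le 1/2$. For a unimodal kernel, it holds for all $\gamma$ if and only if the kernel is a.e. a multiple of an indicator. For the Gaussian kernel with $a_n=cn^{-1/(d+4)}$, it holds if and only if $d\le4$. More generally, given $c_1<c_2$, we decide whether the standardized deviation has lower limit $c_1$ and upper limit $c_2$ at some point, and we find the Hausdorff dimension of the set of such points, in terms of a Gaussian persistence exponent.

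MSC: primary 62G07, 60F15; secondary 60G15, 28A80

Keywords: Kernel density estimators; Slow points; Persistence exponents; Hausdorff dimension

RÉSUMÉ. – Pour une densité bornée, continue et positive sur un ouvert, un noyau de type VC suffisamment décroissant et des fenêtres décroissantes telles que $a_n^d$ soit à variation régulière d'indice $-\gamma\in(-1,0)$, nous calculons la dimension de l'ensemble des points de cet ouvert où la déviation normalisée a des limites inférieure et supérieure distinctes données. Pour le noyau gaussien et $a_n=cn^{-1/(d+4)}$, la suite $f_n(t)-Ef_n(t)$ y change p.s. de signe une infinité de fois en tout point si et seulement si $d\le4$.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations from a density $f$ on $\mathbf R^d$, let $K$ be a square integrable kernel and let $a_n\searrow0$. Write

$$f_n(t)=\frac1{na_n^d}\sum_{i=1}^nK\Big(\frac{t-X_i}{a_n}\Big),\qquad \bar f_n(t)=Ef_n(t),\qquad Z_n(t)=\frac{\sqrt{na_n^d}\,\big(f_n(t)-\bar f_n(t)\big)}{\|K\|_2\sqrt{f(t)}}.$$

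Following work of Stute [21], Giné and Guillou [10] proved that

$$\lim_{n\to\infty}\sqrt{\frac{na_n^d}{2\log a_n^{-d}}}\ \sup_{t\in\mathbf R^d}|f_n(t)-\bar f_n(t)|=\|K\|_2\|f\|_\infty^{1/2}\quad\text{a.s.}\tag{1.1}$$

for uniformly continuous $f$, regular bandwidths and a large class of compactly supported kernels. At a nonrandom point, $Z_n(t)$ obeys a law of the iterated logarithm (Hall [12]), and in particular keeps changing sign. Neither result covers a point that is chosen in view of the whole sample and then held fixed as $n$ grows. Can $f_n(t)$ remain above its mean forever at such a point? More generally, what replaces (1.1) if the extremum over $t$ is taken after the limit in $n$?

We assume throughout that $f$ is bounded, and continuous and positive on an open set $D$, that $K$ is of VC type with a mild decay, and that $a_n^d$ is regularly varying of index $-\gamma\in(-1,0)$. The answers involve the centered stationary Gaussian process $\xi$ with

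$$E\xi_0\xi_s=e^{-|s|/2}\varrho(\gamma s/d),\qquad \varrho(w)=\frac{e^{-dw/2}}{\|K\|_2^2}\int K(x)K(e^{-w}x)\,dx,\tag{1.2}$$

and its persistence exponent in an interval $I$,

$$\theta(I)=-\lim_{S\to\infty}\frac1S\log\Pr\{\xi_s\in I\text{ for }0\le s\le S\}.\tag{1.3}$$

The first result, Theorem 4.3, says that for given $c_1<c_2$ there are points of $D$ with $\liminf Z_n(t)=c_1$ and $\limsup Z_n(t)=c_2$ if and only if $\theta([c_1,c_2])\le\gamma$. They then form a set of dimension $d(1-\theta([c_1,c_2])/\gamma)$. It follows that $\min_t\limsup_n|Z_n(t)|$ and $\max_t\liminf_nZ_n(t)$ are attained and are finite constants.

The main result, Theorem 5.3, concerns the sign of the second constant. If $\gamma\le1/2$, the deviation changes sign infinitely often at every point of $D$, whatever the kernel, and $1/2$ cannot be increased. Among unimodal kernels, only the moving windows have this property for all $\gamma$. For the Gaussian kernel with the usual bandwidth $cn^{-1/(d+4)}$, the property holds when $d\le4$ and fails when $d\ge5$.

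Earlier work on exceptional points of empirical processes, beginning with Deheuvels and Mason [6], deals with points where the order of magnitude in (1.1) is reached infinitely often. We know of no result for density estimators on a constraint imposed at all large $n$. The model for such questions is the theory of Brownian slow points, due to Kahane [13], Davis [4], Greenwood and Perkins [11] and Perkins [19], with the critical case in Davis and Perkins [5]. Khoshnevisan and Lee [15,16,17] recently obtained the dimension of the slow points of the stochastic heat equation and of fractional Brownian motion. Their barriers are symmetric, and their exponent comes from the Gaussian correlation inequality, which is not available for our intervals. Feldheim, Feldheim and Mukherjee [9] prove the existence of (1.3) for half-lines under general spectral conditions and leave asymmetric bounded intervals open (their Remark 8). For the covariances (1.2) we treat all intervals at once, by a recurrence argument.

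Our lower bound on dimension uses Kahane's multiplicative martingales [14]. The results on signs rest on two comparisons of $\xi$ with an Ornstein–Uhlenbeck process. One is a strict form of Slepian's inequality [20], and the other follows the variational method of Donsker and Varadhan [7]. Perturbation of persistence exponents about the Markov case goes back, at a formal level, to Majumdar and Sire [18].

## 2. The limiting process and its exponent

We first recall two tools from van der Vaart and Wellner [22]. Covering numbers are denoted by $N$. If $\mathcal H$ is a measurable class with envelope $F$, then ([22, Theorem 2.14.1])

$$\Big\|\sup_{g\in\mathcal H}\Big|\sum_{i\le n}\big(g(X_i)-Eg(X_i)\big)\Big|\Big\|_q\le C_q\,\mathcal J\,\Big\|\Big(\sum_{i\le n}F^2(X_i)\Big)^{1/2}\Big\|_q,\tag{2.1}$$

where $\mathcal J=\sup_P\int_0^1\big(1+\log N(\mathcal H,L_2(P),\tau\|F\|_{L_2(P)})\big)^{1/2}d\tau$.

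Next, let $\eta_{ni}$ be row-wise independent, suitably measurable processes on a totally bounded semimetric space, bounded by constants tending to 0. Put $d_n^2(x,y)=\sum_i(\eta_{ni}(x)-\eta_{ni}(y))^2$. Suppose that, whenever $\delta_n\to0$, $Ed_n^2(x,y)\to0$ uniformly over pairs at distance at most $\delta_n$, and $\int_0^{\delta_n}(\log N(d_n,\tau))^{1/2}d\tau\to0$ in probability. Then $\sum_i(\eta_{ni}-E\eta_{ni})$ is asymptotically equicontinuous. If its covariances converge, it converges in law to a Gaussian process with uniformly continuous paths ([22, Theorem 2.11.1]).

We also use standard facts about Gaussian measures [2]: Fernique's theorem, log-concavity, and full support when no nonzero linear functional has variance zero. Slepian's inequality says that, for centered Gaussian processes of unit variance, increasing the covariance increases the probability of staying nonnegative.

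The hypotheses are as follows.

- **(K)** $K$ is Borel, $\|K\|_2>0$, and $|K(x)|\le C(1+|x|)^{-d/2-\kappa}$ for some $0<\kappa<d/2$. For some $A$ and $V$, the class $\mathcal F=\{K((t-\cdot)/a):t\in\mathbf R^d,\ a>0\}$ satisfies $N(\mathcal F,L_2(P),\tau)\le(A/\tau)^V$ for all probability measures $P$ and all $0<\tau<1$.
- **(D)** $f$ is bounded, and it is continuous and strictly positive on a nonempty open set $D$.
- **(W)** $a_n\searrow0$, and $a_n^d$ is regularly varying of index $-\gamma$, where $0<\gamma<1$.

The covering bound holds under condition $(K_1)$ of [10], for example for the indicator of a cube or a bounded monotone function of $|x|^2$. All classes below are image admissible Suslin, and the probability space is complete.

We normalize $\|K\|_2=1$ and put $\alpha=\gamma/d$, $H=(1-\gamma)/2$. An *interval* is a set $I=[c_1,c_2]$ with $-\infty\le c_1<c_2\le\infty$, and $I^\varepsilon=[c_1-\varepsilon,c_2+\varepsilon]$. The letter $Q$ denotes a compact subset of $D$.

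The normalized dilations form a continuous unitary group on $L_2(\mathbf R^d)$, so $\varrho(w)=\int e^{i\omega w}\pi(d\omega)$ for a symmetric probability measure $\pi$. Approximation of $K$ by functions supported in annuli shows that $\varrho(w)\to0$ as $w\to\infty$. Hence $\pi$ has no atoms.

We use a logarithmic clock. By the theory of regular variation [1], there is an increasing homeomorphism $B$ of $[1,\infty)$ with $B(x)\sim xa_{\lfloor x\rfloor}^d$. For $v\ge0$ set $n(v)=\lfloor B^{-1}(e^{2Hv})\rfloor$ and $h(v)=a_{n(v)}$. Then $n(v)$ runs through all positive integers and, as $v\to\infty$,

$$n(v)h(v)^d\sim e^{2Hv},\qquad \frac{n(v+s)}{n(v)}\to e^s,\qquad\frac{h(v+s)}{h(v)}\to e^{-\alpha s}.\tag{2.2}$$

The second relation is locally uniform in $s$, and the third is uniform in $s\ge0$.

Let $\bar K_i(t,a)=f(t)^{-1/2}[K((t-X_i)/a)-EK((t-X_i)/a)]$. For $S\in\mathbf N$ and $s\ge0$ define

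$$M_v^t(s)=e^{-Hv}\sum_{i\le n(v)}\bar K_i(t,h(v+s)),\qquad \Gamma_{v,S}^t(s)=e^{-Hv}\sum_{n(v)<i\le n(v+s\wedge S)}\bar K_i(t,h(v+s)).$$

Thus $M_v^t$ records the effect of the observations already made on all later estimators, and $\Gamma_{v,S}^t$ does the same for the next block of observations. By (2.2), $z_v(t):=M_v^t(0)$ has the same lower and upper limits as $Z_n(t)$. Write $\|\cdot\|$ for the norm of $\ell^\infty[0,\infty)$, and let $(T_Sy)(s)=e^{-HS}y(S+s)$. Then

$$z_{v+s}(t)=e^{-Hs}(M_v^t+\Gamma_{v,S}^t)(s)\quad(0\le s\le S),\qquad M_{v+S}^t=T_S(M_v^t+\Gamma_{v,S}^t).\tag{2.3}$$

Let $W(u,g)$, $u\ge0$, $g\in L_2(\mathbf R^d)$, be centered Gaussian with covariance $(u\wedge u')\int gg'$. With $K_s=K(e^{\alpha s}\,\cdot)$, put

$$Y_v(s)=e^{-Hv}W(e^v,K_{v+s}),\qquad G_{v,S}(s)=e^{-Hv}\big[W(e^{v+s\wedge S},K_{v+s})-W(e^v,K_{v+s})\big].$$

Then $\xi_v=Y_v(0)$ has covariance (1.2), and $(\xi,Y,G)$ satisfies (2.3) in place of $(z,M,\Gamma)$. The laws of $Y_v$ and $G_{v,S}$ do not depend on $v$, and we write $G_S=G_{0,S}$. The processes $G$ attached to nonoverlapping blocks are independent of each other and of $Y_0$. Let $\mathbf B$ be the space of continuous functions on $[0,\infty)$ that vanish at infinity, and let $\mathbf B_0=\{y\in\mathbf B:y(0)=0\}$.

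The first lemma is a variant of the invariance principle for local empirical processes of Einmahl and Mason [8].

LEMMA 2.1. – *There are versions with $Y_v\in\mathbf B$ and $G_{v,S}\in\mathbf B_0$. Moreover:*

(a) *if $v\to\infty$ and $t_v\in Q$, then $\Gamma_{v,S}^{t_v}\to G_S$ in law in $\ell^\infty[0,\infty)$;*

(b) *for every $\varepsilon>0$,*
$$\lim_{\delta\to0}\limsup_{v\to\infty}\ \sup_{t\in Q}\Pr\Big\{\sup_{t'\in Q,\,|t'-t|\le\delta h(v)}\|\Gamma_{v,S}^{t'}-\Gamma_{v,S}^t\|>\varepsilon\Big\}=0;$$

(c) *for every $q\ge2$, $E\sup_{t'\in Q,\,|t'-t|\le h(v)}\|M_v^{t'}\|^q$ is bounded in $v\ge0$ and $t\in Q$.*

*Proof.* – Let $g_{z,b}=K((z+\cdot)/b)$ for $|z|\le1$ and $0<b\le1$, and let $g_{z,0}=0$. The map $(z,b)\mapsto g_{z,b}$ is uniformly continuous into $L_2(\mathbf R^d)$. Its range $\mathcal G$ has the envelope $F(x)=C(1+|x|)^{-d/2-\kappa}$. For $0\le u\le 2e^S$ put

$$\nu_v^t(u,g)=e^{-Hv}\sum_{i\le un(v)}\big(g(x_i)-Eg(x_i)\big),\qquad x_i=\frac{t-X_i}{h(v)}.$$

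Let $B_0=\{|x|\le1\}$ and $B_m=\{2^{m-1}<|x|\le2^m\}$. The class $\mathcal G1_{B_m}$ has envelope $C2^{-m(d/2+\kappa)}1_{B_m}$. Applying (K) to $P(\cdot\mid B_m)$ shows that $\mathcal J\le C\sqrt{m+1}$ for this class. The number of relevant $x_i$ in $B_m$ is binomial, with mean at most $C_S2^{md}e^{2Hv}$. So (2.1) and Doob's inequality give

$$\Big\|\sup_{u,\ g\in\mathcal G}|\nu_v^t(u,g1_{B_m})|\Big\|_q\le C_{q,S}\sqrt{m+1}\,2^{-m\kappa}.\tag{2.4}$$

Summation over $m$ proves (c).

For (a) and (b) it suffices to consider sequences $t=t_v\to t_0\in Q$. First truncate the functions $g$ to a fixed ball, and use the semimetric $|u-u'|+\|g-g'\|_2$. The summands are $O(e^{-Hv})$, and

$$Ed_v^2\le C\big(|u-u'|+n(v)^{-1}+\|g-g'\|_2^2\big).$$

The random covering numbers are bounded by a fixed power of $2+N_v^{1/2}e^{-Hv}/\tau$. Here $N_v$ is the number of $x_i$ in the ball, and $N_ve^{-2Hv}$ is stochastically bounded. The covariances converge by (2.2) and (D). The central limit theorem recalled above therefore applies.

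By (2.4) the truncation can be removed. Thus $\nu_v^{t_v}$ is asymptotically equicontinuous on $[0,2e^S]\times\mathcal G$ and converges in law to a continuous version of $\sqrt{f(t_0)}\,W$. Finally,

$$\Gamma_{v,S}^{t'}(s)=f(t')^{-1/2}\big[\nu_v^t(u,g_{z,b})-\nu_v^t(1,g_{z,b})\big]$$

with $z=(t'-t)/h(v)$, $u=n(v+s\wedge S)/n(v)$ and $b=h(v+s)/h(v)$. Now (a) and (b) follow from (2.2). □

LEMMA 2.2. – *The law of $G_1$ has support $\mathbf B_0$, and that of $Y_0$ has support $\mathbf B$.*

*Proof.* – For a finite signed measure $\mu$ on $(0,\infty)$,

$$\operatorname{Var}\int G_1\,d\mu=\int_1^e\!\!\int\Big|\int_{[\log u,\infty)}e^{(i\alpha\omega-\gamma/2)s}\mu(ds)\Big|^2\pi(d\omega)\,du.$$

Suppose that this vanishes. Since $\pi$ has no atoms, for almost every $u$ the Laplace transform of $\mu$ restricted to $[\log u,\infty)$ has uncountably many zeros inside its half-plane of analyticity. Hence $\mu=0$, which proves the first assertion. The second follows because $Y_1=T_1Y_0+T_1G_1$ is a sum of independent terms and $T_1$ maps $\mathbf B_0$ onto $\mathbf B$. □

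We will apply this lemma through the following observation. Let $y,y'\in\mathbf B$, and let $\ell:[0,1]\to\mathbf R$ be continuous with $\ell(0)=y(0)$ and $\ell(1)=y'(0)$. Then the equations

$$e^{-Hs}(y+g)(s)=\ell(s)\quad(0\le s\le1),\qquad T_1(y+g)=y'\tag{2.5}$$

define an element $g$ of $\mathbf B_0$.

For $y\in\mathbf B$, define the 1-Lipschitz functional

$$\Delta_{S,I,y}(g)=\max\Big\{\sup_{0\le s\le S}\operatorname{dist}\big(e^{-Hs}(y+g)(s),I\big),\ \|T_S(y+g)-y\|\Big\}.$$

It is small when a block $g$, started from the state $y$, keeps the path near $I$ and brings the state back near $y$. Such blocks can be repeated indefinitely. The next proposition shows that requiring the return costs nothing on the exponential scale.

PROPOSITION 2.3. – *Let $I$ be an interval.*

(a) *The limit* (1.3) *exists and is finite. The function $\varepsilon\mapsto\theta(I^\varepsilon)$, defined for the real $\varepsilon$ such that $I^\varepsilon$ is an interval, is convex and continuous and tends to $0$ as $\varepsilon\to\infty$. In particular it decreases strictly as long as it is positive.*

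(b) *If $\vartheta>\theta(I)$ and $\varepsilon>0$, there are $y\in\mathbf B$ and $S\in\mathbf N$ with $\Pr\{\Delta_{S,I,y}(G_S)\le\varepsilon\}>e^{-\vartheta S}$.*

*Proof.* – Let $\underline\theta(I)\le\overline\theta(I)$ be the lower and upper limits of $-S^{-1}\log\Pr\{\xi\in I\text{ on }[0,S]\}$, and let $c=(1-e^{-H})^{-1}$. We first prove (b) for every $\vartheta>\underline\theta(I)$. Suppose that it fails, and fix $0<\eta<1$.

Take $\lambda$ with $2e^{-\lambda\varepsilon\eta/(4c)}\le e^{-\vartheta}$. By Fernique's theorem and dominated convergence, there is a finite set $\mathcal A\subset\mathbf B$ containing 0 with $E\exp(\lambda\operatorname{dist}(G_1,\mathcal A))\le2$. The set $\mathcal C=\{\sum_{m\ge1}T_mg_m:g_m\in\mathcal A\}$ is compact. Since $Y_j=T_jY_0+\sum_{i<j}T_{j-i}G_{i,1}$,

$$\sum_{j=0}^n\operatorname{dist}(Y_j,\mathcal C)\le c\|Y_0\|+c\sum_{i<n}\operatorname{dist}(G_{i,1},\mathcal A).$$

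By the exponential Chebyshev inequality, outside an event of probability $Ce^{-\vartheta n}$, at most $\eta n$ of the distances on the left exceed $\varepsilon/4$.

Fix an $\varepsilon/4$-net of $\mathcal C$, with $N$ points. Label each $j\le n$ by a point of the net within $\varepsilon/2$ of $Y_j$, if there is one. Let $i_1$ be the first labelled index and $j_1$ the last index with the same label. Let $i_2$ be the first labelled index after $j_1$, and continue in this way. We obtain at most $N$ disjoint segments $[i_l,j_l]$, which cover all the labelled indices. Outside the exceptional event,

$$\sum_l(j_l-i_l)\ge(1-\eta)n-N.$$

Suppose that $\xi\in I$ on $[0,n]$ and that $j_l>i_l$. Then (2.3) gives $\Delta_{j_l-i_l,I,y_l}(G_{i_l,j_l-i_l})\le\varepsilon$, where $y_l$ is the common label of $i_l$ and $j_l$. For prescribed segments and labels these events are independent, and by assumption they have probabilities at most $e^{-\vartheta(j_l-i_l)}$. There are $O(n^{2N})$ ways to prescribe them. Hence $\underline\theta(I)\ge(1-\eta)\vartheta$, a contradiction for small $\eta$.

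Next, suppose that $\|Y_0-y\|\le\varepsilon$ and that $\Delta_{S,I,y}(G_{jS,S})\le\varepsilon$ for $0\le j<k$. By induction $\|Y_{jS}-y\|\le c\varepsilon$, so $\xi\in I^{2c\varepsilon}$ on $[0,kS]$. Lemma 2.2 and independence give

$$\overline\theta(I^{2c\varepsilon})\le-S^{-1}\log\Pr\{\Delta_{S,I,y}(G_S)\le\varepsilon\}.\tag{2.6}$$

If $S=1$ and $y(0)\in I$, this probability is positive, by Lemma 2.2 and (2.5) with $y'=y$ and $\ell$ constant. As $I$ and $\varepsilon$ are arbitrary, $\overline\theta$ is finite on all intervals. Letting $\varepsilon\to\infty$ in (2.6) shows that $\overline\theta(I^\varepsilon)\to0$.

By log-concavity, $\overline\theta(I^\varepsilon)$ is an upper limit of convex functions of $\varepsilon$ (compare [9,15]). It is therefore convex, and so continuous. Finally, (2.6) and the first part of the proof give $\overline\theta(I^\varepsilon)\le\underline\theta(I)$ for all $\varepsilon>0$. Thus $\overline\theta(I)=\underline\theta(I)$. □

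## 3. The general upper bound

For $I=[c_1,c_2]$ let

$$\mathcal S(I)=\{t\in D:\ \liminf Z_n(t)\ge c_1,\ \limsup Z_n(t)\le c_2\},$$

and let $\mathcal S^*(I)$ be the subset on which both inequalities are equalities. Hausdorff dimension is denoted by $\dim$.

THEOREM 3.1. – *Assume* (K), (D) *and* (W). *For every interval $I$ and every nonrandom set $\Lambda\subseteq D$,*

$$\dim(\mathcal S(I)\cap\Lambda)\le\dim\Lambda-\theta(I)/\alpha\quad a.s.,$$

*where a negative bound means that the set is empty.*

*Proof.* – We may assume that $\theta(I)>0$ and $\Lambda\subseteq Q$. Let $0<\vartheta<\theta(I)$. Choose $\varepsilon,\eta\in(0,1)$ with $(1-\eta)\theta(I^{4\varepsilon})>\vartheta$, and then $q\ge2$ with $qH\eta>2\vartheta$. The set $\mathcal S(I)\cap Q$ is covered by the sets

$$\mathcal S'=\{t\in Q:z_v(t)\in I^\varepsilon\text{ for all }v\ge v_0\},\qquad v_0\in\mathbf N.$$

We show that, uniformly over compact $B\subseteq Q$ of diameter at most $\delta$,

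$$\Pr\{\mathcal S'\cap B\ne\emptyset\}\le\delta^{\vartheta/\alpha+o(1)}\qquad(\delta\to0).\tag{3.1}$$

Let $S$ be a large integer, let $p=e^{-\vartheta S}/3$, and let

$$A_j=\{\text{for some }t\in B,\ e^{-Hs}\Gamma_{jS,S}^t(s)\in I^{2\varepsilon}\text{ for all }s\in[\eta S,S]\}.$$

CLAIM 1. – *For each large $S$ there are $\delta_0\in(0,1)$ and $j_0$ such that $\Pr(A_j)\le p$ whenever $j\ge j_0$ and $\delta\le\delta_0h(jS)$.*

By independence,

$$\Pr\{e^{-Hs}G_S(s)\in I^{3\varepsilon}\text{ on }[\eta S,S]\}\,\Pr\{\|Y_0\|\le\varepsilon e^{H\eta S}\}\le\Pr\{\xi\in I^{4\varepsilon}\text{ on }[\eta S,S]\}.$$

So the first factor is less than $p/2$ for large $S$. It is the probability of a closed set of paths, and the claim follows from Lemma 2.1(a) and (b).

Let $k$ be the largest integer with $\delta\le\delta_0h(kS)$. For $j_0\le j<k$ put

$$V_j=\sup_{t\in B}\|T_S\Gamma_{jS,S}^t\|,\qquad R_j=\#\Big\{m\ge1:V_j>\frac\varepsilon2\Big(\frac{e^{H\eta S}}2\Big)^m\Big\}.$$

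We take $S$ so large that these thresholds increase with $m$. By (2.3) and Lemma 2.1(c), $EV_j^q\le C_q$, with $C_q$ independent of $S$.

CLAIM 2. – *There is $j_1$, independent of $B$ and $\delta$, such that $\mathcal S'\cap B\ne\emptyset$ implies $\sum_{j_0\le j<k}(1_{A_j}+R_j)\ge k-j_1$.*

Call $j$ *clean* if $R_{j-m}<m$ for $1\le m\le j-j_0$. At most $\sum R_i$ indices in $[j_0,k)$ are not clean. For clean $j$ and $t\in B$, (2.3) gives

$$\|M_{jS}^t\|\le e^{-HS(j-j_0)}\|M_{j_0S}^t\|+\sum_{m=1}^{j-j_0}e^{-HS(m-1)}V_{j-m}\le e^{-HS(j-j_0)}\|M_{j_0S}^t\|+\frac\varepsilon2e^{H\eta S}.$$

The norm $\|M_{j_0S}^t\|$ has a nonrandom bound on $Q$. So the right side is at most $\varepsilon e^{H\eta S}$ for all $j$ beyond some $j_1\ge\max(j_0,v_0)$. For such $j$, if $t\in\mathcal S'\cap B$, then (2.3) shows that $A_j$ occurs. This proves the claim.

The pairs $(1_{A_j},R_j)$ are independent. Since $qH\eta>2\vartheta$, for $S$ large enough we have

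$$Ep^{-1_{A_j}-R_j}\le2+\sum_{m\ge1}p^{-2m}C_q(2/\varepsilon)^q(2e^{-H\eta S})^{qm}\le3.$$

Hence the probability in (3.1) is at most $3^kp^{k-j_1}=Ce^{-\vartheta kS}$. As $\log h(v)\sim-\alpha v$, this proves (3.1).

Now let $0<\vartheta'<\vartheta$, and take $\beta>\dim\Lambda$ with $\beta\ge\vartheta'/\alpha$. Cover $\Lambda$ by compact sets $B_i\subseteq Q$ of diameters at most $\delta_i$, with $\sum\delta_i^\beta$ arbitrarily small. By (3.1), the sum of $\delta_i^{\beta-\vartheta'/\alpha}$ over the sets that meet $\mathcal S'$ has expectation at most $\sum\delta_i^\beta$. Fatou's lemma gives $\dim(\mathcal S'\cap\Lambda)\le\beta-\vartheta'/\alpha$ a.s., and the set is a.s. empty when $\beta=\vartheta'/\alpha$. The theorem follows on letting $\vartheta'$ increase to $\theta(I)$. □

## 4. The exact dimension

For the lower bound we need the blocks at distant points to be nearly independent. The functionals $\Phi$ used below involve only suprema that can be restricted to rational $s$, so $\Phi(\Gamma_{v,S}^t)$ is jointly measurable in $t$ and the sample.

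LEMMA 4.1. – *If such a functional $\Phi$ is Lipschitz with constant $L$, then for $t\ne t'$ in $Q$,*

$$\big|\operatorname{Cov}\big(\Phi(\Gamma_{v,S}^t),\Phi(\Gamma_{v,S}^{t'})\big)\big|\le C_{S,Q}L^2\big(h(v)/|t-t'|\big)^\kappa.$$

*Proof.* – Put $h=h(v)$ and $F_t(x)=F((t-x)/h)$, with $F$ as in the proof of Lemma 2.1. Replacing $X_i$ by $x$ changes $\Gamma_{v,S}^t$ by at most $Ce^{-Hv}(F_t(X_i)+F_t(x))$ in norm. So the $i$th martingale difference of $\Phi(\Gamma_{v,S}^t)$ is bounded by $CLe^{-Hv}(F_t(X_i)+EF_t(X_1))$. By orthogonality and (2.2), the covariance is bounded in absolute value by

$$C_{S,Q}L^2h^{-d}\big[E(F_tF_{t'})(X_1)+EF_t(X_1)\,EF_{t'}(X_1)\big].$$

With $z=(t'-t)/h$, the Cauchy–Schwarz inequality gives

$$h^{-d}E(F_tF_{t'})(X_1)\le2\|f\|_\infty\|F\|_2\,\|F1_{\{|x|\ge|z|/2\}}\|_2\le C|z|^{-\kappa}.$$

Also $EF_t(X_1)\le Ch^{d/2+\kappa}E|t-X_1|^{-d/2-\kappa}\le Ch^{d/2+\kappa}$. The second term thus contributes $Ch^{2\kappa}\le C|z|^{-\kappa}$. □

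PROPOSITION 4.2. – *Assume* (K), (D) *and* (W). *Let $\sigma$ be a probability measure on $Q$ that gives mass at most $C\delta^\beta$ to every ball of radius $\delta$. Let $0\le\zeta<\beta$, and suppose that $\theta(I)\le\alpha(\beta-\zeta)$. Then, almost surely, $\mathcal S^*(I)\cap Q$ carries a nonzero measure $\mu$ with $\iint|t-t'|^{-\zeta}\,d\mu\,d\mu<\infty$.*

*Proof.* – Put $\chi=\beta-\zeta$. By Proposition 2.3(a), $\theta(I^{1/m})<\alpha\chi$ for every $m\ge1$. Part (b) provides $y_m$ and $S_m$ such that $y_m(0)\in I^{2/m}$ and the functional

$$\Phi_m=\min\{1,(2-m\Delta_{S_m,I^{1/m},y_m})^+\}$$

satisfies $E\Phi_m(G_{S_m})>e^{-\alpha\chi S_m}$. Choose $p_m,\lambda_m\in(0,1)$ with

$$e^{-\alpha\chi S_m}<\lambda_mp_m,\qquad p_m<E\Phi_m(G_{S_m}).$$

Let $\ell_m$ be a continuous real path in $I^{2/m}$ from $y_m(0)$ to $y_{m+1}(0)$ whose range contains $I\cap[-m,m]$. Let $g_m$ be given by (2.5) for $y_m$, $y_{m+1}$ and $\ell_m$, and put $\Psi_m(g)=(1-m\|g-g_m\|)^+$. By Lemma 2.2 we can choose $0<p_m'<E\Psi_m(G_1)$.

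We cut time into blocks $[v_j,v_{j+1}]$, $j\ge0$, grouped in stages. Stage $m$ consists of $k_m$ *ordinary* blocks of length $S_m$, followed by one *connecting* block of length 1. The numbers $k_m$ will be chosen below. Write $m(j)$ for the stage of block $j$, and $h_j=h(v_j)$. For an ordinary block of stage $m$ put

$$w_j(t)=\frac{\Phi_m(\Gamma_{v_j,S_m}^t)}{E\Phi_m(\Gamma_{v_j,S_m}^t)},\qquad b_j=1/p_m.$$

For the connecting block, use $\Psi_m(\Gamma_{v_j,1}^t)$ and $b_j=1/p_m'$ instead. The fields $w_j$ are independent and have mean 1.

By Lemma 2.1(a) and (2.2), there are times $u_m$ such that the following holds on $Q$ throughout stage $m$, provided that this stage begins no earlier than $u_m$:

$$w_j\le b_j,\qquad \frac{h_{j+1}}{h_j}\le e^{-\alpha/2},\qquad\text{and, for ordinary blocks,}\quad\Big(\frac{h_{j+1}}{h_j}\Big)^\chi\le\lambda_mp_m.\tag{4.1}$$

By Lemma 4.1 we then have

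$$Ew_j(t)w_j(t')\le\min\big\{b_j,\ 1+C_{m(j)}(h_j/|t-t'|)^\kappa\big\},\tag{4.2}$$

where the constants $C_m$ may be taken increasing and do not depend on the $k_i$. We set $v_0=u_1$ and require each $k_m$ to be so large that stage $m+1$ begins after $u_{m+1}$.

CLAIM 1. – *If $w_j(t)>0$ for all large $j$, then $t\in\mathcal S^*(I)$.*

By (2.3), the numbers $e_j=\|M_{v_j}^t-y_{m(j)}\|$ eventually satisfy $e_{j+1}\le e^{-H}e_j+2/m(j)$. Hence $e_j\to0$. On a late ordinary block of stage $m$, $z_v(t)$ stays within $e_j+3/m$ of $I$. On the connecting block, $|z_{v_j+s}(t)-\ell_m(s)|\le e_j+1/m$. The claim follows from the choice of $\ell_m$.

CLAIM 2. – *The $k_m$ can be chosen so that the measures $\mu_n=\prod_{j<n}w_j\cdot\sigma$ satisfy*

$$\sup_nE\iint|t-t'|^{-\zeta}\,d\mu_n\,d\mu_n<\infty.$$

Let $\tau=e^{-\alpha\kappa/2}$, and require that $C_{m+1}\tau^{k_m}/(1-\tau)\le2^{-m}$ for all $m$. Suppose that $h_{k+1}<|t-t'|\le h_k$, and let $m=m(k)$. For $j>k$ we have $(h_j/|t-t'|)^\kappa\le\tau^{j-k-1}$. In the sum $\sum_{j>k}C_{m(j)}\tau^{j-k-1}$, stages $m$ and $m+1$ contribute at most $C_{m+1}/(1-\tau)$, and all later stages together contribute at most 1. Thus (4.2) gives

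$$\prod_{j<n}Ew_j(t)w_j(t')\le D_m\prod_{j\le k}b_j,\qquad D_m=\exp\big(1+C_{m+1}/(1-\tau)\big).$$

In the same way, the product is at most $D_1$ when $|t-t'|>h_0$.

The integral of $|t-t'|^{-\zeta}$ over $\{|t-t'|\le h_k\}$ with respect to $\sigma\otimes\sigma$ is at most $Ch_k^\chi$. So the expectation in the claim is at most

$$C+C\sum_kD_{m(k)}b_kx_k,\qquad x_k=h_k^\chi\prod_{j<k}b_j.$$

By (4.1), $x_k$ is multiplied by at most $\lambda_m$ across an ordinary block of stage $m$, and by at most $1/p_m'$ across the connecting block. Let $x^{(m)}$ be its value at the start of stage $m$. This stage contributes at most $D_m'x^{(m)}$ to the sum, where $D_m'=D_m/(p_mp_m'(1-\lambda_m))$ does not depend on the $k_i$. Moreover $x^{(m+1)}\le\lambda_m^{k_m}x^{(m)}/p_m'$. We choose $k_1,k_2,\dots$ in turn, large enough that also $D_{m+1}'x^{(m+1)}\le2^{-m}$. This proves the claim.

For continuous $\varphi$, the integrals $\int\varphi\,d\mu_n$ form a martingale, which is bounded in $L_2$ by Claim 2. So $\mu_n$ converges weakly, almost surely, to a measure $\mu$ with $E\mu(Q)=1$. Its $\zeta$-energy is a.s. finite, by lower semicontinuity and Fatou's lemma.

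By the martingale property, the measures $d\mu\,d\Pr$ and $d\mu_n\,d\Pr$ agree on sets that are jointly measurable in $t$ and $X_1,\dots,X_{n(v_n)}$. Hence $\mu\{t:w_j(t)=0\}=0$ a.s. for every $j$. By Claim 1, $\mu$ is carried by $\mathcal S^*(I)$.

All of this applies equally to the measure $\mu^{(i)}$ built from the factors $w_j$ with $j\ge i$. Since $\mu^{(i)}\le b_i\mu^{(i+1)}$, the events $\{\mu^{(i)}\ne0\}$ increase with $i$. Their union is a tail event of positive probability, so it has probability one. □

THEOREM 4.3. – *Assume* (K), (D) *and* (W), *and let $I$ be an interval.*

(a) *If $\theta(I)>\gamma$, then $\mathcal S(I)$ is a.s. empty. If $\theta(I)\le\gamma$, then $\mathcal S^*(I)$ is a.s. dense in $D$, and*

$$\dim\mathcal S^*(I)=\dim\mathcal S(I)=d\big(1-\theta(I)/\gamma\big)\quad a.s.$$

(b) *Let $\Lambda\subseteq D$ be a nonrandom Borel set. If $\dim\Lambda-\theta(I)/\alpha$ is positive, it is a.s. the dimension of both $\mathcal S^*(I)\cap\Lambda$ and $\mathcal S(I)\cap\Lambda$. If it is negative, both sets are a.s. empty.*

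*Proof.* – The upper bounds are given by Theorem 3.1. For each $0<\beta<\dim\Lambda$, Frostman's lemma provides a measure $\sigma$ as in Proposition 4.2 on a compact subset of $\Lambda$. A set carrying a nonzero measure of finite $\zeta$-energy has dimension at least $\zeta$. This proves (b) and the dimension formula in (a).

For density, including the case $\theta(I)=\gamma$, apply Proposition 4.2 with $\beta=d$ and $\zeta=0$ to the uniform distribution on each closed rational cube in $D$. □

COROLLARY 4.4. – *Under the same hypotheses, each of the equations $\theta([-c^*,c^*])=\gamma$ and $\theta([c_*,\infty])=\gamma$ has exactly one solution. Almost surely,*

$$\min_{t\in D}\limsup_{n\to\infty}|Z_n(t)|=c^*\in(0,\infty),\qquad\max_{t\in D}\liminf_{n\to\infty}Z_n(t)=c_*\in\mathbf R.$$

*Proof.* – The conditional variance of $\xi_j$ given $\xi_0,\dots,\xi_{j-1}$ is at least $1-e^{-1}$. So $\theta([-c,c])\to\infty$ as $c\to0$. By (1.2), $\operatorname{Var}\int_0^S\xi_s\,ds\le4S$, so $\theta([c,\infty])\ge c^2/8$ for $c>0$. Now apply Proposition 2.3(a) and Theorem 4.3(a). □

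## 5. The sign changes

We say that $f_n$ *oscillates everywhere* if, almost surely, for every $t\in D$ the difference $f_n(t)-\bar f_n(t)$ is infinitely often positive and infinitely often negative. Let

$$\mathcal P=\{t\in D:f_n(t)>\bar f_n(t)\text{ for all large }n\},\qquad\theta_+=\theta([0,\infty])=\theta([-\infty,0]).$$

For $\varepsilon>0$ we have $\mathcal S([\varepsilon,\infty])\subseteq\mathcal P\subseteq\mathcal S([0,\infty])$. Theorem 4.3 and the continuity of $\theta$ therefore give

$$\begin{aligned}\theta_+>\gamma&\ \Longrightarrow\ f_n\text{ oscillates everywhere},\\ \theta_+<\gamma&\ \Longrightarrow\ \dim\mathcal P=d(1-\theta_+/\gamma)>0\ \text{ a.s.}\end{aligned}\tag{5.1}$$

It remains to compare $\theta_+$ with $\gamma$. In this section the *exponent* of a process means its exponent for $[0,\infty]$. Let $U$ be the Ornstein–Uhlenbeck process with covariance $e^{-|s|}$. It stays nonnegative on $[0,S]$ with probability proportional to $\arcsin e^{-S}$ (see [20]), so its exponent is 1.

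LEMMA 5.1. – *Given $0<s_1<s_2$ and $\delta>0$, there is $\eta>0$ with the following property. Let a continuous centered stationary Gaussian process have unit variance, covariance $r$ and exponent $\Theta$.*

(a) *If $r(s)\le e^{-s}-\delta1_{[s_1,s_2]}(s)$ for all $s\ge0$, then $\Theta\ge1+\eta$.*

(b) *If $r(s)\ge e^{-s}+\delta1_{[s_1,s_2]}(s)$ for all $s\ge0$, then $\Theta\le1-\eta$.*

*Proof.* – Put $L=s_2$. Take a smooth $\phi\ge0$ supported in $(0,(s_2-s_1)/2)$ with $\int(\phi^2+\phi'^2)=2$. Let $\psi=\phi(L-\cdot)$, and let $\phi_k,\psi_k$ be the translates of $\phi,\psi$ by $kL$. Define

$$x_k=\tfrac12\int(\phi_k-\phi_k'')U,\qquad y_k=\tfrac12\int(\psi_k-\psi_k'')U.$$

Then $Ex_kU_s=\phi_k(s)$ and $Ey_kU_s=\psi_k(s)$. It follows that the $x_k$ and $y_k$ are independent standard normal variables, independent of $\tilde U=U-\sum(x_k\phi_k+y_k\psi_k)$.

For small $|b|$, let $U^b$ be obtained from $U$ by replacing each pair $(x_k,y_k)$ with

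$$(x_k\cos b+y_k\sin b,\ \ x_k\sin b+y_k\cos b).$$

Its covariance is

$$e^{-|s-s'|}+\sin2b\,\sum_k\big(\phi_k(s)\psi_k(s')+\psi_k(s)\phi_k(s')\big).$$

The added term vanishes unless $s_1\le|s-s'|\le s_2$. Fix a small $b>0$ with $\|\phi\|_\infty^2\sin2b\le\delta$. Slepian's inequality compares the given process with $U^{-b}$ in case (a) and with $U^b$ in case (b). So it suffices to show that the exponent of $U^b$ exists and is strictly decreasing in $b$.

The event $A_b=\{U^b\ge0\text{ on }[0,L]\}$ depends only on the path of $U$ on $[0,L]$, and it is invariant under time reversal. Hence

$$P_bg(x)=E\big[g(U_L)1_{A_b}\mid U_0=x\big]$$

defines a self-adjoint operator on $L_2(N(0,1))$. Its kernel lies between 0 and the Mehler kernel, so it is compact, and $\|P_b\|$ is an eigenvalue with a unit eigenfunction $g_b\ge0$. By the Markov property, $\Pr\{U^b\ge0\text{ on }[0,kL]\}=\langle P_b^k1,1\rangle$. For even $k$ this lies between $\|P_b\|^k\langle g_b,1\rangle^2$ and $\|P_b\|^k$. So the exponent of $U^b$ is $-L^{-1}\log\|P_b\|$.

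Now condition on $\tilde U$, which determines $U_0$ and $U_L$. Either $A_b$ is impossible for all $b$, or it says that a standard normal pair with correlation $\sin2b$ lies in a quadrant $[x,\infty)\times[y,\infty)$, with $x$ and $y$ finite and independent of $b$. The probability of such a quadrant increases strictly with the correlation, since its derivative is the density at the corner. Thus $P_b\ne0$ and, for $b<b'$,

$$\|P_b\|=\langle P_bg_b,g_b\rangle<\langle P_{b'}g_b,g_b\rangle\le\|P_{b'}\|.\qquad\square$$

The second comparison is quantitative. Its constant matters in dimension five.

LEMMA 5.2. – *If $J^2:=\int\omega^2\pi(d\omega)=-\varrho''(0)$ is finite, then*

$$\theta_+\le\tfrac12+\tfrac32\,\alpha^2J^2.$$

*Proof.* – Put $\omega_0=\alpha J$. We show that, for an absolute constant $c_0>0$,

$$\Pr\{\xi\ge0\text{ on }[0,S]\}\ge c_0\,e^{-(1+3\omega_0^2)S/2}.\tag{5.2}$$

It is enough to prove this for covariances (1.2) whose spectral measure $\pi$ is finitely supported. Indeed, rounding the frequencies towards 0 on finite grids does not increase $J$, and the finite-dimensional distributions converge as the grids are refined and enlarged. The bound passes to the limit because orthants are closed and $\xi$ is continuous.

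For finitely supported $\pi$, a direct sum of generators of plane rotations gives an antisymmetric matrix $A$ and a unit vector $e_1$ with $\langle e^{sA}e_1,e_1\rangle=\varrho(\alpha s)$. Then $|Ae_1|=\omega_0$, and we choose orthonormal coordinates in which $(Ax)_1=\omega_0x_2$. The diffusion $\Xi$ with generator

$$\mathcal L=\tfrac12\nabla^2-\tfrac12x\cdot\nabla+Ax\cdot\nabla$$

preserves the standard Gaussian measure $\mathsf g$. In equilibrium its first coordinate $\Xi^{(1)}$ has the law of $\xi$.

Let $V$ be a smooth function on $\mathbf R$, bounded together with its derivatives, which is zero on $[0,\infty)$ and positive elsewhere. Put

$$\psi(s,x)=\log E_x\exp\Big(-\int_0^sV(\Xi^{(1)}_r)\,dr\Big).$$

Since $\Xi$ is an affine function of its starting point, $\psi$ and its spatial derivatives are bounded for $s\le S$. The Feynman–Kac formula gives

$$\partial_s\psi=\mathcal L\psi+\tfrac12|\nabla\psi|^2-V(x_1).$$

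We integrate this equation against the probability measure $d\mu=m(x_1)\,d\mathsf g$, where $m(x_1)=2(x_1^+)^2$. Under $\mu$ we have $V(x_1)=0$ a.s., $\int x_1^2\,d\mu=3$ and $\int x_1^{-2}\,d\mu=1$, while $x_2$ is standard normal and independent of $x_1$. Integration by parts gives

$$\int\big(\tfrac12\nabla^2-\tfrac12x\cdot\nabla\big)\psi\,d\mu=-\int\frac{\partial_1\psi}{x_1}\,d\mu,\qquad\int Ax\cdot\nabla\psi\,d\mu=-\omega_0\int\psi\,x_2\,m'(x_1)\,d\mathsf g.$$

The last quantity can be written in two other ways:

$$-2\omega_0\int\frac{\partial_2\psi}{x_1}\,d\mu\qquad\text{and}\qquad\omega_0\int(x_2\partial_1\psi-x_1\partial_2\psi)\,d\mu.$$

The first comes from integration by parts in $x_2$. The second holds because the field $\omega_0(x_2,-x_1,0,\dots)$ also preserves $\mathsf g$ and has the same first component as $Ax$. Taking the average of the two, we get $\int\mathcal L\psi\,d\mu=-\int b\cdot\nabla\psi\,d\mu$, where

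$$b=\Big(\frac1{x_1}-\frac{\omega_0x_2}2,\ \ \frac{\omega_0}{x_1}+\frac{\omega_0x_1}2,\ \ 0,\dots,0\Big),\qquad\int|b|^2d\mu=1+\frac{\omega_0^2}4+\frac{11\omega_0^2}4=1+3\omega_0^2.$$

Consequently

$$\frac d{ds}\int\psi\,d\mu=\int\big(\tfrac12|\nabla\psi|^2-b\cdot\nabla\psi\big)\,d\mu\ge-\frac{1+3\omega_0^2}2.$$

Since $\psi(0,\cdot)=0$, Jensen's inequality gives

$$E\exp\Big(-\int_0^SV(\xi_s)\,ds\Big)\ge\int\frac{e^{\psi(S,\cdot)}}m\,d\mu\ge c_0\,e^{-(1+3\omega_0^2)S/2},\qquad c_0=\exp\Big(-\int\log m\,d\mu\Big).$$

Replacing $V$ by $nV$ and letting $n\to\infty$ proves (5.2). □

We call $K$ *unimodal* if it is nonnegative, continuous at 0, and satisfies $K(\lambda x)\ge K(x)$ for all $x$ and $0\le\lambda\le1$. The two lemmas, together with (5.1), yield the main result.

THEOREM 5.3. – *Assume* (K), (D) *and* (W).

(a) *If $\gamma\le1/2$, then $f_n$ oscillates everywhere. For every $d$ and every $\gamma\in(1/2,1)$, there is a continuous, compactly supported, radial unimodal kernel for which $\dim\mathcal P>0$ a.s.*

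(b) *Let $K$ be unimodal. There is $\gamma_K\in(1/2,1]$, depending only on $K$, such that $f_n$ oscillates everywhere if $\gamma<\gamma_K$, and $\dim\mathcal P>0$ a.s. if $\gamma_K<\gamma<1$. Moreover, $\gamma_K=1$ if and only if $K$ is almost everywhere a multiple of an indicator function.*

(c) *Let $K$ be the Gaussian kernel and let $a_n=cn^{-1/(d+4)}$ with $c>0$. Then $f_n$ oscillates everywhere if and only if $d\le4$. For $d\ge5$, almost surely,*

$$0<\frac{d-4}2-\frac{3d}{4(d+4)}\le\dim\mathcal P<\frac{d-4}2.$$

*Proof.* – (a) The process $\xi_{2s}$ has covariance $e^{-s}\varrho(2\alpha s)$ and exponent $2\theta_+$. Since $\varrho\le1$ and $\varrho$ vanishes at infinity, Lemma 5.1(a) gives $\theta_+>1/2$. By (5.1), this proves the first assertion. The same $s_1$, $s_2$ and $\delta$ can be used for all $\gamma\ge1/2$. So there is $\eta_K>0$ such that

$$\theta_+\ge\tfrac12+\eta_K\qquad\text{for all }\gamma\ge\tfrac12.\tag{5.3}$$

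For the second assertion let $R>1$, and define

$$k(w)=\begin{cases}0,&w\le0,\\ \min(w,1),&0\le w\le R,\\ e^{-d(w-R)/2},&w\ge R.\end{cases}$$

Let $K(x)$ be proportional to $|x|^{-d/2}k(-\log|x|)$. This is a continuous nonincreasing function of $|x|$, constant near 0 and supported in the unit ball, so it satisfies (K). In polar coordinates, $\varrho(w)=\int k\,k(\cdot+w)\big/\int k^2$. Hence

$$J^2=\frac{\int k'^2}{\int k^2}\le\frac{1+d/4}{R-1}.$$

By Lemma 5.2, $\theta_+<\gamma$ when $R$ is large.

(b) The function $q(s)=\int K(x)K(e^{-s/d}x)\,dx$ is nondecreasing, and $q(0)=1$. Put $\nu=2\gamma/(1+\gamma)$, which increases from 0 to 1 with $\gamma$. The process $\xi_{2s/(1+\gamma)}$ has covariance $e^{-s}q(\nu s)$ and exponent $\Theta(\nu)=2\theta_+/(1+\gamma)$. So $\theta_+-\gamma$ has the sign of $\Theta(\nu)-\nu$.

By Slepian's inequality $\Theta$ is nonincreasing, and therefore $\Theta(\nu)-\nu$ is strictly decreasing. Thus $\gamma_K=\sup\{\gamma\in(0,1):\theta_+\ge\gamma\}$ separates the two cases of (5.1). By (5.3), $\gamma_K>1/2$.

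If $K$ is a.e. a multiple of an indicator, then $q\equiv1$. In that case $\Theta\equiv1$ and $\gamma_K=1$.

Otherwise $0<K<K(0)$ on a set of positive measure, and monotone convergence gives

$$\lim_{s\to\infty}q(s)=K(0)\int K>\int K^2=1.$$

So Lemma 5.1(b) applies to $e^{-s}q(\nu s)$, with the same $s_1$, $s_2$ and $\delta$ for all $\nu\ge1/2$. Then $\Theta(\nu)\le1-\eta<\nu$ for $\nu$ close to 1, and $\gamma_K<1$.

(c) Here $\alpha=1/(d+4)$ and $\gamma=d/(d+4)$. If $d\le4$, part (a) applies. A Gaussian integral gives $\varrho(w)=(\cosh w)^{-d/2}$, so $J^2=d/2$. By the proof of (a) and Lemma 5.2,

$$\frac12<\theta_+\le\frac12+\frac{3d}{4(d+4)^2}.$$

The upper bound is less than $\gamma$ exactly when $3d<2(d^2-16)$, that is, when $d\ge5$. In that case (5.1) gives $\dim\mathcal P=d-(d+4)\theta_+$, and the stated bounds follow. □

*Remark 5.4.* – If $K$ is the indicator of a ball or cube centered at 0, then $\xi$ is an Ornstein–Uhlenbeck process with covariance $e^{-(1+\gamma)|s|/2}$. By Breiman's formula [3], the constant $c^*$ in Corollary 4.4 is then the smallest positive zero of the Kummer function

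$$x\mapsto{}_1F_1\Big(-\frac{\gamma}{1+\gamma};\frac12;\frac{x^2}2\Big).$$

For $d=1$ and $a_n=n^{-1/5}$ this gives $c^*\approx1.84$, which is less than $1.96$. So there is a set of positive dimension on which the nominal 95% interval for $\bar f_n(t)$ fails only finitely often.

*Remark 5.5.* – Suppose that $\int K=1$ and that $\sqrt{na_n^d}\,(\bar f_n(t)-f(t))\to0$ for every $t\in D$. Then Theorem 4.3, Corollary 4.4 and (5.1) hold with $f$ in place of $\bar f_n$, since they depend only on the lower and upper limits of $Z_n(t)$. This applies when $K$ is even and compactly supported, $f$ is twice continuously differentiable on $D$, and $\gamma>d/(d+4)$. If in addition $\theta_+<\gamma$, there are points at which the density itself is overestimated for all large $n$.

*Remark 5.6.* – When $\theta_+=\gamma$, Theorem 4.3 shows that there are points with $\liminf Z_n(t)=0$, and that they form a set of dimension zero. We do not decide whether $\mathcal P$ is empty in this case. This is why Theorem 5.3(b) makes no assertion at $\gamma=\gamma_K$.
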